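# Exponential Lower Bounds for Accelerated Evolving Set Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated evolving set process (AESP) of Huang, Luo, Xiao, Yang and Zhou computes an $\epsilon$-approximate Personalized PageRank (PPR) vector in time $\tilde{\mathcal O}(R^2/(\sqrt\alpha\,\epsilon^2))$. Here $\alpha$ is the damping factor and $R$ measures the growth of the $\ell_1$-norm of the gradient during the run. Its authors find that $R$ is a small constant in experiments and ask whether it can be removed from the bound. We show that it cannot. For a sequence $\alpha\to0$ and a precision $\epsilon$ polynomial in $\alpha$, we construct simple unweighted graphs on which $R\ge\exp(\Omega(1/\sqrt\alpha))$ and the running time is at least $R^2$, for both inner solvers of the method. Thus AESP takes exponential time in the worst case, and the quadratic dependence on $R$ is sharp. The exponent $1/\sqrt\alpha$ is optimal up to a logarithmic factor. The proof makes the algorithm sustain a travelling pulse whose volume grows geometrically.

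## 1 Introduction

Let $\mathcal G$ be a connected undirected graph with $m$ edges, adjacency matrix $A$ and degree matrix $D$. The PPR vector of a source node $s$ solves
$$\big(I-(1-\alpha)(I+AD^{-1})/2\big)\pi=\alpha e_s .$$
A local method seeks $\hat\pi$ with $\|D^{-1}(\hat\pi-\pi)\|_\infty\le\epsilon$ in time independent of $m$. The push method of Andersen, Chung and Lang [2] takes time $\mathcal O(1/(\alpha\epsilon))$, and Fountoulakis and Yang [3] asked whether $1/\alpha$ can be improved to $1/\sqrt\alpha$.

Huang et al. [1] approach this question by placing a local solver, LocGD or LocAPPR, inside the Catalyst scheme [4]. Their algorithm AESP-PPR has running time
$$\mathcal T\le\min\big\{\tilde{\mathcal O}(m/\sqrt\alpha),\ \tilde{\mathcal O}(R^2/(\sqrt\alpha\,\epsilon^2))\big\}\tag{1}$$
[1, Theorem 3.6]. The number $R$ is the largest $\ell_1$-norm of the scaled gradient at the start of a round, divided by its initial value. They observe small values of $R$ on 19 real graphs and leave open whether the dependence on $R$ can be eliminated.

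Different algorithms have since attained the accelerated bound [6, 7], but they do not determine the complexity of AESP. The closest negative result we know is the star example for FISTA [5], whose cost is only linear in the inverse regularization parameter.

The difficulty is that AESP is far from a linear iteration. It ignores residuals below a threshold, and the threshold depends on the whole residual vector. A wave that spreads over a growing graph will normally lose energy and fall below the threshold. We show that the thresholding itself can supply the lost energy.

Our contributions are as follows.

- **An exponential lower bound.** There are graphs on which $R\ge\exp(\Omega(1/\sqrt\alpha))$ at precision $\epsilon=\alpha^{\mathcal O(1)}$ (Theorem 3.7). The result covers the published algorithm, including its early stopping rule, with either inner solver.
- **Sharpness of Eq. (1) in $R$.** On these graphs $\mathcal T\ge R^2$. No bound $R^{2-\gamma}\operatorname{poly}(1/\alpha,1/\epsilon)$ with $\gamma>0$ is possible.
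- **The worst-case order.** At this precision, the worst-case values of $R$ and $\mathcal T$ are both $\exp(\tilde\Theta(1/\sqrt\alpha))$ (Corollary 3.8).

Proofs are in Appendix A, and related work is discussed in Appendix B.

## 2 Preliminaries

**Notations and definitions.** We write $d_v$ for the degree of $v$, $\operatorname{vol}$ for the sum of degrees of a node set, and $\|u\|_D=\|D^{1/2}u\|_2$. Throughout, $N$ is a large integer and
$$\alpha=\frac1{N^2+1},\qquad \beta=\frac{N-1}{N+1},\qquad \rho=\frac{0.9}{N},\qquad \kappa=\frac{1+\alpha}{1-\alpha}=1+\frac2{N^2}.$$
Then $\beta$ is the momentum weight of AESP-PPR. Let $[j]=1+\beta+\dots+\beta^{j-1}$. Put $\sigma(j)=[j+1]$ for $j\ge1$ and $\sigma(j)=0$ for $j\le0$.

### 2.1 Reformulation of AESP-PPR

Let $L=\kappa D-A$, $r(u)=e_s-Lu$ and $u^*=L^{-1}e_s$. Set
$$\Phi_t=\frac{1-\alpha^2}{9\alpha^2}(1-\rho)^t,\qquad T=\Big\lceil\frac1\rho\log\frac{400(1-\alpha^2)}{\alpha^2\epsilon^2}\Big\rceil .$$
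Under the substitution $x=\frac{2\alpha}{1-\alpha}D^{1/2}u$, Algorithms 2–4 of [1] take the following form. Start with $u_0=y_1=0$. Round $t=1,\dots,T$ has three steps.

1. Compute $C_t=\|r(y_t)\|_1$ and $\theta_t=\max\{\sqrt{\Phi_t/(2m)},\ \Phi_t/C_t\}$.
2. Put $u=y_t$ and $\tilde r=r(y_t)$. A node $v$ is *active* if $|\tilde r_v|\ge\theta_td_v$. A *push* at $v$ adds $\tilde r_v/(3d_v)$ to $u_v$ and to $\tilde r$ at each neighbor of $v$, and sets $\tilde r_v=0$. Push until no node is active, and call the result $u_t$.
3. Stop if $|r_v(u_t)|<\epsilon d_v$ for all $v$. Otherwise put $y_{t+1}=u_t+\beta(u_t-u_{t-1})$.

LocGD pushes the active nodes in parallel sweeps. LocAPPR pushes them one at a time from a first-in first-out queue, whose initial order may be arbitrary. As in [1], arithmetic is exact, a push at $v$ costs $d_v$, $\mathcal T$ is the total cost, and $R=\max_tC_t$.

### 2.2 Properties of the iterates

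**Lemma 2.1.** *Let $\Delta_t=u_t-y_t$. On every graph:*

- *(a) $y_t=\sum_{t'}\sigma(t-t')\Delta_{t'}$.*
- *(b) $\|\tilde r\|_1\le C_t$ throughout round $t$, $\|r(u_t)\|_1\le3C_t$, and $R\le9^T$.*
- *(c) $\|y_t-u^*\|_D\le100N^2\sqrt{\Phi_t}$ and $\|D^{-1/2}r(y_t)\|_2\le300N^2\sqrt{\Phi_t}$.*
- *(d) If the test in step 3 succeeds, then $\|u_t-u^*\|_\infty\le\epsilon N^2/2$.*

## 3 Hard Instances for Accelerated Evolving Set Processes

We first choose a trajectory and then solve for a graph on which AESP follows it. The trajectory is a short pulse. When its volume grows by a factor $z^2$, its amplitude falls by a factor $z$. Its $\ell_1$-norm then grows by $z$, so the threshold $\Phi_t/C_t$ falls at the same rate as the amplitude and the pulse stays active.

The construction uses rational constants $\delta\gg\omega\gg c>0$, each sufficiently small in terms of the previous ones, and $N$ is chosen last. Put
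$$h=3600,\qquad K=1/\delta\in24h\mathbb Z,\qquad H=8K,\qquad \ell=\lfloor cN\rfloor .$$
Constants in $\mathcal O(\delta)$ are absolute. Those in $\mathcal O(\omega)$, $\Omega(\omega)$, $\mathcal O(\omega^2)$ and $\mathcal O(c)$ may depend on $\delta$. All others may depend on $\delta,\omega,c$.

### 3.1 Networks and their realization

**Definition 3.1 (Network and schedule).** A *network* has sites $i$ with masses $\mu_i>0$, diagonal entries $M_i>0$, and symmetric link weights $w_{ij}\ge0$. Write $(MV)_i=M_iV_i-\sum_jw_{ij}V_j$. A *schedule* assigns a *kick* $k_i(t)$ to each site at each integer time. Its displacement and residual are
$$Y_i(t)=\sum_{t'}\sigma(t-t')k_i(t'),\qquad \psi_i(t)=-(MY(t))_i/\mu_i .$$

**Definition 3.2 (Consistency).** Site $i$ is *consistent* at time $t$ with threshold $\vartheta$ if one of the following holds.

- $k_i(t)\ne0$, no adjacent site is kicked at time $t$, $\psi_i(t)=3k_i(t)$, and
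$$\frac{3-\kappa}{3-M_i/\mu_i}\,|\psi_i(t)|<\vartheta\le|\psi_i(t)|.$$
- $k_i(t)=0$, and $\big|\psi_i(t)+\sum_js_jw_{ij}k_j(t)/\mu_i\big|<\vartheta$ for all $s_j\in[0,1]$.

Each site will become a set of nodes and will have an integer *scale* $p_i$. The *lift* of a vector $V$ on the sites equals $V_i/p_i$ on the nodes of site $i$, and zero outside the sites.

**Lemma 3.3 (Realization).** *Suppose positive integers $Z,p_i,q_i$ satisfy*
$$M_i\le\mu_i,\qquad (Mp)_i\ge5\mu_ip_i/N^2,\tag{2}$$
$$Zw_{ij}\le q_iq_j,\qquad Z(\kappa\mu_i-M_i)\le0.39\,q_i^2 .\tag{3}$$
*Suppose also that $5N^2-2$ divides $q_i$, and that $Z\mu_i/q_i$, $ZM_i/q_i$ and $Zw_{ij}/q_i$ are multiples of $2N^2(N^2-1)$.*

*Then each site $i$ can be realized by $q_ip_i$ nodes of a simple graph, with volume between $Z\mu_ip_i^2$ and $2Z\mu_ip_i^2$. Each of these nodes has between $1$ and $(Z/q_i)(Mp)_i$ "ground" edges to nodes outside all sites. On site $i$, $L$ maps the lift of $V$ to $(Z/q_i)(MV)_i$.*

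*Moreover, let $a>0$ and let $\mathcal I$ be a set of sites. Suppose $y_t$ equals $a$ times the lift of $Y(t)$ on $\mathcal I$ and its neighbors, and no neighbor outside $\mathcal I$ is pushed. If every $i\in\mathcal I$ is consistent with threshold $\vartheta_i(t)=\theta_tp_i/a$, then for both solvers $\Delta_t$ equals $a$ times the lift of $k(t)$ on $\mathcal I$.*

Below, each site receives a *target* threshold $\bar\vartheta_i$, and we set $p_i=\lceil\Lambda\bar\vartheta_i\rceil$ with $\Lambda=N^{20}$.

### 3.2 Travelling pulses

A site on a path with link weights $w$ is *plain* if
$$\mu=\beta^{-3}[7]w/3,\qquad M=(\beta^3+\beta^{-3})w.$$
A *front* gives kicks $\beta^{-3},1,\beta^3$ at times $-6,0,6$ to one neighbor, the site, and the other neighbor. It produces the residual
$$F(t)=\frac w\mu\big(\beta^{-3}\sigma(t+6)+\beta^3\sigma(t-6)-(\beta^3+\beta^{-3})\sigma(t)\big).$$
For every $\beta$, we have $F(0)=3$, and $F$ vanishes outside $[-5,6]$. At $\beta=1$,
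$$F(t)=\tfrac37(t+7)\quad(-5\le t\le0),\qquad F(t)=\tfrac37(5-t)\quad(1\le t\le6).\tag{4}$$
Since $M/\mu\to6/7$, the site is consistent for $2.8+o(1)<\vartheta\le3$. At times other than $0$, any $\vartheta>2.6$ suffices. Fronts at least 12 rounds apart have disjoint residuals at the site.

A *pulse* with parameters $(h_*,H_*)$ consists of the kicks $1,-\beta^{h_*},-1,\beta^{h_*}$ at times $0,h_*,H_*,H_*+h_*$. Its displacement rises, equals $[h_*]$ on $(h_*,H_*]$, falls, and is **exactly zero** after the last kick. A *rail* is a path whose $n$-th site receives this pulse, delayed by $6n$ and multiplied by $\beta^{3n}$.

The *load* $x\in\mathbb R^4$ of rail site $n$ lists the values of $\beta^{-3n}\sum_jw_{nj}Y_j$ at its four kick times, where $j$ ranges over neighbors off the rail. Define
$$\operatorname{def}(x)=x_1-x_2+x_3-x_4,\qquad \Gamma(x)=\frac{x_1+x_3}{[h_*]},\qquad \operatorname{gain}(x)=\frac{x_1-\beta^{-h_*}x_4-\Gamma(x)}{\beta^{-2}[6]} .$$
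We call $\operatorname{def}(x)$ the *defect*.

**Lemma 3.4 (Exact transmission).** *Let a rail site have incoming weight $w\ge0$, outgoing weight $w'$, and a load $x$ of defect zero. If*
$$w'=w+\operatorname{gain}(x),\qquad 3\mu=\beta^{-3}[7]w+x_1,\qquad M=\beta^{-3}w+\beta^3w'+\Gamma(x),$$
*then $\psi=3k$ at its four kicks.*

Without loads, condition (2) prevents the scales from growing at a constant geometric rate. We therefore couple two rails: sites $\mathsf A_n$ with parameters $(h+36,H+12)$, and sites $\mathsf B_n$ with parameters $(h,H)$. For $n\ge\ell$, put
$$z_n=N^{-30}(1+\omega^2)^{n-\ell},\qquad \bar\vartheta_{\mathsf A_n}=2.92(1+z_n),\qquad \bar\vartheta_{\mathsf B_n}=\chi\bar\vartheta_{\mathsf A_n},\qquad \chi=\tfrac{90}{91}.$$
For $0\le n\le\ell$, the targets are affine in $n$, with initial values in $(2.92,3)$ supplied by Lemma 3.6. Let $E_n=1$ for $n\le\ell$. For $n>\ell$, let $E_n$ be $(N^{30}+1)z_n/(1+z_n)$ rounded up to a multiple of $1/N$.

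**Lemma 3.5 (Amplifier).** *There are links between the rails, and parameters for the sites with $1\le n\le2\ell$, with a common denominator $N^{\mathcal O(1)}$ and the following properties.*

1. *Sites with $n<\ell-H$ are plain with weight 1 and have no other links.*
2. *$\psi=3k$ at every kick, and adjacent sites are never kicked together.*
3. *A site of index $n$ has mass $(7/3+\mathcal O(\omega))E_n$. Its residual is within $\mathcal O(\omega)$ of the signed sum of four profiles (4) centered at its kick times. When $|t-6n|>3H$, its residual and its neighbors' kicks vanish.*
4. *Condition (2) holds, and $(Mp)_i=\mathcal O(\omega)\mu_ip_i$.*

### 3.3 Launching a pulse

The source will supply one positive kick, at time $t^\circ=2-24\ell$. The next lemma converts it into the two pulses.

**Lemma 3.6 (Launcher).** *There is a network with a schedule and targets in $[2.8,3]$ that has the following properties.*

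1. *It has $\mathcal O(N)$ sites of mass $\mathcal O(N^8)$, and its parameters have a common denominator $N^{\mathcal O(1)}$. It contains $\mathsf A_0$ and $\mathsf B_0$, with outgoing rail weights 1 and targets in $(2.92,3)$ independent of $N$. Condition (2) holds.*
2. *It contains a "starter" site $0$, with $\mu_0=\frac54N^8$, $M_0=N^8$ and target 3. The starter has one kick $\beta^{t^\circ/2}$ at time $t^\circ$, which precedes all other kicks. Its only link has weight $N^8$ and leads to a plain "hub", which has one kick $\beta^{t^\circ/2+3}$ six rounds later.*
3. *For $t^\circ\le t\le6\ell$, every other site $i$ is consistent with threshold $\vartheta p_i/p_0$ whenever $3(1-100c)\le\vartheta\le3\beta^{t^\circ/2}$.*

### 3.4 Time complexity of AESP-PPR

As the pulse grows, the falling threshold reactivates the launcher, and we no longer control its trajectory. The plain parts of the rails keep this disturbance away from the pulse for $\Omega(N)$ rounds. This gives the main result.

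**Theorem 3.7 (Lower bound for AESP-PPR).** *There are absolute constants $c_0,C_0>0$ such that the following holds. For every sufficiently large $N$, with $\alpha=1/(N^2+1)$, and every $0<\epsilon\le\alpha^{C_0}$, there is a connected simple unweighted graph with a source $s$ satisfying $\epsilon<1/d_s$ on which AESP-PPR, with either LocGD or LocAPPR, has*
$$R\ge\exp(c_0/\sqrt\alpha)\qquad\text{and}\qquad\mathcal T\ge R^2 .$$

**Corollary 3.8 (Worst-case complexity).** *For these $\alpha$ and $\epsilon=\alpha^{C_0}$, the worst-case values of $\log R$ and $\log\mathcal T$ lie between $\Omega(\alpha^{-1/2})$ and $\mathcal O(\alpha^{-1/2}\log(1/\alpha))$. For no $\gamma>0$ is $\mathcal T$ bounded on all graphs by $R^{2-\gamma}\operatorname{poly}(1/\alpha,1/\epsilon)$.*

### 3.5 Discussions and related problems

**Comparison with standard push.** Our graphs satisfy $m\gg1/\epsilon^2$, the regime for which the local bound in Eq. (1) is intended. AESP-PPR returns a correct answer on them, but it is exponentially slower than the unaccelerated method of [2].

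**Scope.** The theorem concerns the momentum initialization used in the pseudocode of [1]. It does not cover the restarted and projected variants suggested there. The constants are very large and the cancellations are exact, so the result does not conflict with the experiments in [1]. We report no simulations.

## 4 Conclusions and Discussions

The factor $R^2$ in the analysis of AESP is a real cost of the algorithm, and it can be exponential in $1/\sqrt\alpha$. Any polynomial guarantee therefore requires changing the algorithm or restricting the graphs.

A logarithmic gap remains in the exponent, because we control the launcher for only $\mathcal O(1/\sqrt\alpha)$ rounds. It is open whether $R$ can reach $(1/\epsilon)^{\Omega(1/\sqrt\alpha)}$, and whether exponential growth occurs on graphs of bounded degree.

## A Missing Proofs

### A.1 The reformulation and proof of Lemma 2.1

Let $f$, $h_t$, $\varphi_t$ and $\epsilon_t$ be the objective, proximal objective and tolerances of [1], with $\eta=1-2\alpha$. The substitution gives
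$$D^{1/2}\nabla f=-\alpha\,r(u),\qquad D^{1/2}\nabla h_t=-\alpha\big(r(y_t)-(3D-A)(u-y_t)\big)=-\alpha\tilde r .$$
A coordinate step of size $2/(1+\alpha+2\eta)$ is a push. Also $\Phi_t=2(1-\alpha)\varphi_t/\alpha^2$, $\theta_t=\epsilon_t/\alpha$ and $C_1=1$. This gives the description in Section 2.1.

(a) Sum the recursion $u_t-u_{t-1}=\beta(u_{t-1}-u_{t-2})+\Delta_t$.

(b) A push removes $|\tilde r_v|$ from $\|\tilde r\|_1$ and returns at most a third of it. Hence $\|D\Delta_t\|_1\le C_t/2$, and $\|r(u_t)\|_1\le C_t+(\kappa+1)C_t/2\le3C_t$. Since $r(y_{t+1})=(1+\beta)r(u_t)-\beta r(u_{t-1})$, we get $C_t\le9^{t-1}$.

(c) Lemma 3.2 and Corollary A.6 of [1] show that the iterates of AESP-PPR satisfy
$$f(x^{(t)})-f^*\le200(1+\alpha)N^2(1-\rho)^{t+1}.$$
By $\alpha$-strong convexity, $\|u_t-u^*\|_D\le30N^2\sqrt{\Phi_{t+1}}$. Now use $y_t=(1+\beta)u_{t-1}-\beta u_{t-2}$ and $\|D^{-1/2}LD^{-1/2}\|_2\le3$.

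(d) The matrix $L^{-1}$ is nonnegative, and $L\mathbf 1=(\kappa-1)D\mathbf 1$. ∎

### A.2 Proof of Lemma 3.3

Split the nodes of site $i$ into independent sets $V_i'$ and $V_i''$, with sizes in the ratio $3:(3-\kappa)$. Put
$$d_i=(Z/q_i)\mu_ip_i,\qquad b_i=(Z/q_i)(\kappa\mu_i-M_i)p_i.$$
Join $V_i'$ to $V_i''$ by a biregular graph with degrees $b_i$ and $3b_i/(3-\kappa)$. Join sites $i$ and $j$ by a biregular graph in which each node of $i$ has degree $(Z/q_i)w_{ij}p_j$. These simple graphs exist by (3) and the divisibility assumptions.

Add ground edges until the degrees are $d_i$ on $V_i'$ and
$$d_i''=d_i+\frac{b_i}{3-\kappa}=d_i\,\frac{3-M_i/\mu_i}{3-\kappa}\in[d_i,2d_i]$$
on $V_i''$. A node $v$ needs $(Z/q_i)(Mp)_i-(\kappa-1)d_v$ ground edges, which is a positive integer by (2). On both sets, $\kappa d_v$ minus the number of neighbors within the site equals $(Z/q_i)M_ip_i$. This proves the formula for lifts.

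At the start of the round, every node of site $i$ therefore has residual $d_ia\psi_i/p_i$. If $i$ is kicked, consistency says that $V_i'$ is active and $V_i''$ is not. Each node of $V_i'$ moves by $ak_i/p_i$. The residual on $V_i''$ then becomes
$$\Big(3d_i+\frac{3b_i}{3-\kappa}\Big)\frac{ak_i}{p_i}=3d_i''\,\frac{ak_i}{p_i}.$$
So $V_i''$ becomes active and moves by the same amount. Both solvers finish all initially active nodes before pushing any other node, so this order is forced.

Afterwards the residual is zero on $V_i''$. On $V_i'$ it is at most $\kappa/3$ times its initial value, which is below the threshold. An unkicked site stays inactive at every intermediate stage, by the second case of Definition 3.2. ∎

### A.3 Proof of Lemma 3.4

Write $h$ for $h_*$ and divide all displacements by $\beta^{3n}$. At the four kick times, the displacements of the predecessor, the site and the successor are
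$$([7],\,[h],\,[h]-[7],\,0),\qquad(0,\,[h]+\beta^h,\,[h],\,-\beta^h),\qquad(0,\,[h]-\beta^{h-5}[5],\,[h],\,\beta^{h-5}[5]),$$
multiplied by $\beta^{-3}$, $1$ and $\beta^3$ respectively. Let $G_j$ be the value of $\mu\psi$ at kick $j$. Then $G_1=\beta^{-3}[7]w+x_1=3\mu$. Also
$$G_1+G_3=x_1+x_3-\Gamma[h]=0,\qquad G_2+G_4=x_2+x_4-\Gamma[h]=0.$$
Finally, using $\beta^{-2}[5]+\beta^3=\beta^{-2}[6]$,
$$\beta^{-h}G_4=\beta^{-2}[6]w'+\beta^{-3}w+\Gamma+\beta^{-h}x_4=\beta^{-3}[7]w+x_1=3\mu .\qquad∎$$

### A.4 Proof of Lemma 3.5

**Six links.** A link between $\mathsf A_{n'}$ and $\mathsf B_n$ has *offset* $6(n'-n)$. Put $h'=h+36$. The table gives the loads from a link of unit weight at $\beta=1$.

| Type | Offset | Load on $\mathsf A$ | Load on $\mathsf B$ |
|---|---|---|---|
| 1 | $-18$ | $(0,h,h,0)$ | $(19,\,h+19,\,h+29,\,29)$ |
| 2 | $-30$ | $(0,h,h,0)$ | $(31,\,h+31,\,h+17,\,17)$ |
| 3 | $-H/2-6$ | $(0,0,h,h)$ | $(h',h',0,0)$ |
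| 4 | $H/2+6$ | $(h,h,0,0)$ | $(0,0,h',h')$ |
| 5 | $H+h-6$ | $(5,0,0,0)$ | $(0,0,0,7)$ |
| 6 | $h-6$ | $(h-5,\,h,\,0,\,0)$ | $(0,7,h',h')$ |

All offsets are odd multiples of 6, and all pulse parameters are multiples of 12. So adjacent sites are never kicked together.

For the true $\beta$, the loads change by $\mathcal O(1/N)$. Types 1–4 still have defect exactly zero on $\mathsf A$, and so do types 3–4 on $\mathsf B$. The reason is that these loads sample the other pulse only where it is zero or on its plateau. The defects of types 1 and 2 on $\mathsf B$ are
$$\beta^{-9}[h](\beta^7-\beta^{19})\quad\text{and}\quad\beta^{-15}[h](\beta^{19}-\beta^{31}),$$
and both equal $24h/N+\mathcal O(N^{-2})$. Up to $\mathcal O(1/N)$, the defects on $(\mathsf A,\mathsf B)$ are $(5,-7)$ for type 5 and $(-5,-7)$ for type 6.

**A cell.** Attach links of types 1–4 to $\mathsf B_n$, with weights $\nu=(\nu_1,\dots,\nu_4)$ satisfying $\nu_1+\nu_2=\nu_3+\nu_4=1$. At $\beta=1$, their total gains on the two rails satisfy
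$$6g_{\mathsf A}=h(2\nu_4-1)-2h/h',\qquad 6g_{\mathsf B}=24\nu_2-12-84/h-h'(2\nu_4-1).\tag{5}$$
This affine map is invertible. It vanishes at the positive vector $\nu^\circ$ given by $\nu_2^\circ=(14+84/h)/24$ and $\nu_4^\circ=1/2+1/h'$.

For the true $\beta$, we cancel the defects in three steps.

1. Add a link of type 5 at $\mathsf B_n$, with the weight that cancels the defect there.
2. Join its $\mathsf A$-endpoint to $\mathsf B_{n+H/6}$. This link has type 6. Choose its weight to cancel the defect at the $\mathsf A$-endpoint.
3. Attach links of types 1–4 to $\mathsf B_{n+H/6}$ with weights $\tau\nu^\circ$. Choose $\tau$ to cancel the defect there.

By the signs above, the two new weights are positive and $\mathcal O(1/N)$, and $\tau=1+\mathcal O(1/N)$. All three numbers are linear in $\nu$.

We call these ten links a *cell*. A cell has defect zero at every site. Its total gains form an affine function of $(\nu_2,\nu_4)$ within $\mathcal O(1/N)$ of (5). Hence, for every small $g$, there is a cell with positive weights and total gain $g$ on each rail. Its weights are affine in $g$, with coefficients that are fixed rational functions of $N$ over $\mathbb Q$.

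**The rails.** At each $n\ge\ell-H/2$, place the cell with
$$g=\frac{E_{n+1}-E_n}{\omega E_n}=\mathcal O(\omega),$$
and multiply its weights by $\omega E_n$. Define the rail weights, masses and diagonal entries by Lemma 3.4, starting from weight 1.

The gains of completed cells telescope, and only $\mathcal O(H)$ cells straddle any index. So the rail weights at index $n$ are $(1+\mathcal O(\omega))E_n$, and the other links have total weight $\mathcal O(\omega)E_n$. This proves properties 1–3.

Every parameter is an integer combination of finitely many fixed rational functions of $N$, because each $NE_n$ is an integer. This gives the common denominator.

**Property 4.** Clearly $M_i/\mu_i=6/7+\mathcal O(\omega)<1$. A site without cross links is plain and lies where the targets are affine. There
$$(Mp)_i=\big(\beta^3+\beta^{-3}-2+\mathcal O(1/\Lambda)\big)wp_i=(36+o(1))\,wp_i/N^2,\tag{6}$$
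which implies (2).

At any other site, a cross link of weight $w_{ij}$ contributes $w_{ij}(\Gamma p_i-p_j)$ to $(Mp)_i$, where $\Gamma$ is computed from its unit load. Note that $\chi=h/(h+40)$. At $\beta=1$ and $p_{\mathsf B}=\chi p_{\mathsf A}$, the contributions in units of $w_{ij}p_{\mathsf A}$ are:

- $h/(h+36)-h/(h+40)>0$ on $\mathsf A$, for types 1–4;
- $8/(h+40)$ on $\mathsf B$, for types 1–2;
- $-4/(h+40)$ on $\mathsf B$, for types 3–4.

Every $\mathsf A$-site with a cross link has one of type 3. At every $\mathsf B$-site, types 1–2 and types 3–4 have equal total weight. So these contributions sum to $\Omega(\omega)E_np_i$, and also to at most $\mathcal O(\omega)E_np_i$. The remaining terms come from the variation of $p$ along the rails, from $\beta\ne1$, and from types 5–6. They total $(\mathcal O(\omega^2)+\mathcal O(1/N))E_np_i$. ∎

### A.5 Proof of Lemma 3.6

We build sites that rise once, then sites that overshoot and settle, and finally the first site of each rail.

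**Steps.** A *step* with start $\tau\equiv2\pmod6$ and duration $J\in12\mathbb N$ is a site with kicks $\beta^{\tau/2}$ and $-\beta^{(\tau+J)/2}$ at times $\tau$ and $\tau+J$. At $\beta=1$, its displacement at time $\tau+j$ is $j+1$ for $1\le j\le J$, and $J$ afterwards. We need 14 steps, with $\tau$ and $J$ independent of $N$.

For each step, attach to the hub a path of plain sites with weight $N^8/14$. A site at distance $j$ from the starter has target $3-0.045j/\ell$ and receives the kick $\beta^{t/2}$ at time $t=t^\circ+6j$. End the path at distance $j^*-1$, where
$$j^*=(\tau-t^\circ)/6+J/12=4\ell+\mathcal O(1).$$
Add the reflected front, which gives the kick $-\beta^{t/2}$ at time $t=t^\circ+6(2j^*-j)$ whenever $t\le6\ell$. The two fronts cancel at the missing site $j^*$. So each site sees exact multiples of the profile $F$, and the site at distance $j^*-J/12$ is the required step.

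Each step will get one further link, of weight $\mathcal O(N^4)$. This perturbs its two equations $\psi=3k$. We restore the first by changing its mass, and then the second by changing its diagonal entry. The latter does not affect the first equation, where the displacement is zero. Both relative changes are $\mathcal O(N^{-4})$.

Thresholds on the paths are at least $2.82-\mathcal O(c)$, and kicks have size $1+\mathcal O(c)$. It remains to check that each kick reaches its threshold. For the outgoing front this follows from $\vartheta\le3\beta^{t^\circ/2}$ and
$$p_j/p_0\le1-0.015j/\ell+1/\Lambda\le1-6j/N\le\beta^{3j}.$$
The reflected front stays at distances $j\ge3\ell-\mathcal O(1)$, where the targets are below $2.87$.

Condition (2) holds on the paths and at the hub by (6). At the starter it follows from $(Mp)_0=N^8(p_0-p_1)$.

We describe the remaining sites first at $\beta=1$.

**Oscillators.** An oscillator has mass 1 and diagonal entry $\lambda=1/4+\delta/8$. Measure time from its first kick. It is linked to three steps of duration 12, with starts $-11$, $T_1-11$, $T_1+1$ and weights $1/4$, $4\delta$, $\nu'$. Its kicks are
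$$1,\quad-(1+\delta),\quad b,\quad-(b-\delta)\qquad\text{at times}\qquad0,\quad23,\quad T_1,\quad T_1+23 .$$
The equation $\psi=3k$ holds at times $0$ and $23$. For $24\le t\le T_1$, the displacement is $Y(t)=23-\delta(t-22)$. Choose $T_1\in6\mathbb N$ with $Y(T_1)=0.6+\mathcal O(\delta)$. The last two kick equations hold if we set
$$3b=3+48\delta-\lambda Y(T_1),\qquad12\nu'=\delta(3+3b-23\lambda).$$
Then $b=0.95+\mathcal O(\delta)$, and $12\nu'=\delta(0.1+\mathcal O(\delta))>0$.

Take the target $3b-3.5\delta=2.85+\mathcal O(\delta)$. At the kicks, $|\psi|\ge3b-3\delta$. On $[24,T_1-1]$, $\psi$ increases from $-2.75+\mathcal O(\delta)$ to $3b-4\delta-\lambda\delta$. At all remaining times, $|\psi|\le2.75+\mathcal O(\delta)$. Including the steps' kicks as in Definition 3.2 preserves these bounds. Since $2/(3-\lambda)<0.73$, the oscillator is consistent with strict inequalities.

Its displacement always lies in $[0,24]$. After time $T_1$ it is at most $22.45+\mathcal O(\delta)$, except at time $T_1+23$, when it is $23.4+\mathcal O(\delta)$.

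**The first rail site.** Consider $\mathsf A_0$ or $\mathsf B_0$, with parameters $(h_*,H_*)$. Link it with weight $1/2$ to each of two oscillators of its own, whose first kicks are at times $1-K/h$ and $7-K/h$. For now, ignore its effect on them. Link it also, with weight $\nu''=2h_*\delta$, to a step with start $2-K/2$ and duration $K/2$. This uses seven steps per rail, all with starts congruent to 2 modulo 6.

Let $x(t)$ be the weighted sum of these three displacements. The load is
$$x_1=h_*+23-1/h+\mathcal O(\delta),\quad x_2=x_1+\delta h_*,\quad x_3=x_1-8+\mathcal O(\delta),\quad x_4=x_3-\delta h_* .$$
Its defect is zero. Lemma 3.4 with $w=0$ gives $3\mu=x_1$, $\Gamma\in(2,2.02)$ and $w'\in(0.99,1)$. The residual satisfies
$$\mu\psi(t)=x(t)-\Gamma Y(t)-w'\big(Y(t)-Y(t-6)\big).$$
Take the target $3-\delta/(2\mu)$. We claim that $|\mu\psi|\le x_1-\delta$ away from the four kicks.

- For $t\le30-K/h$, the step contributes at most $h_*-2+\mathcal O(\delta)$ and the oscillators at most 24. From time $31-K/h$ to time $0$, $x$ increases by $(2h_*-1)\delta$ per round.
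- For $0<t\le h_*+6$ and $H_*<t\le H_*+h_*+6$, the value of $x$ is within $\mathcal O(\delta)$ of $x_1$ and $x_3$ respectively. Substituting the pulse gives $|\mu\psi|\le x_1-\Gamma+\mathcal O(\delta)$ away from the kicks.
- For $h_*+6<t\le H_*$, $\mu\psi=x-\Gamma h_*$. This is negative and decreases by $\delta$ per round to $-x_1$.
- For $t>H_*+h_*+6$, we have $0\le\mu\psi=x\le h_*+\frac12(22.45+23.4)+\mathcal O(\delta)<x_1-0.07$.

The neighbors' kicks preserve the claim. Those of the step contribute $\mathcal O(\delta)$, and those of the next rail site contribute at most 1, at times when the margin exceeds $1.9$. The oscillators' positive kicks occur when their average displacement is below 4. Their negative kicks occur when $\mu\psi>1$, so they reduce its absolute value. Finally $M/\mu<0.01$, so the site is consistent with strict inequalities.

**Passing to $\beta<1$.** Multiply each oscillator's mass, diagonal entry and step links by $N^4$. Define its four kicks successively by $\psi=3k$, at the same times as before, now including the effect of the rail site. They change by $\mathcal O(1/N)$.

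Next choose $\nu''$ to make the defect at the rail site exactly zero. This is a linear equation whose coefficient tends to $-1$. Apply Lemma 3.4. Then multiply all parameters and links of the rail site and its two oscillators by $1/w'$, so that the outgoing weight is 1. Last, adjust the steps as described above. Every resulting parameter is a fixed rational function of $N$ over $\mathbb Q$.

The kicks of each step, oscillator and first rail site occur at bounded times and sum to $\mathcal O(1/N)$. For $t\le6\ell$, their displacements therefore differ from those at $\beta=1$ by $\mathcal O(c)$. The thresholds differ from the targets by $\mathcal O(c)$ as well. All the strict inequalities survive when $c$ is small.

Condition (2) holds with a constant margin at the new sites. For an oscillator it reduces to $2.85/4-2.82/4-\mathcal O(\delta)>0$. For a first rail site it reduces to $3\Gamma-2.85-\mathcal O(\delta)>0$. ∎

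### A.6 Proof of Theorem 3.7

**Step 1: The graph.** Join the networks of Lemmas 3.5 and 3.6. Delete the rail sites of index greater than $n^*=\ell+\lfloor\ell/200\rfloor$. Deletion only increases $Mp$, and it changes no residual on the remaining sites up to time $6n^*$. It replaces links to deleted sites by ground edges. The only such links of relative weight larger than $\mathcal O(\omega)$ are at index $n^*$, where $Y$ vanishes up to that time.

Choose an integer $P=N^{\mathcal O(1)}$ that exceeds ten times every parameter and is divisible by $N^4(5N^2-2)$. We also require that $P$ times every parameter be a multiple of $2N^2(N^2-1)$. Put $Z=P^4$. Put $q_i=N^4P^2$ at the starter and the hub, and $q_i=P^3$ elsewhere.

The hypotheses of Lemma 3.3 hold. For the starter and hub, this uses $(\kappa\mu_i-M_i)/N^8\to1/4$ and $1/3$. Their link satisfies (3) with equality, so these two sites are joined by a complete bipartite graph. The degree on $V_0'$ is $d_0=\frac{15}4q_0\Lambda\ge N^{20}$.

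Add the source $s$, and join it to every starter node using one ground edge of that node. Write $\theta^\circ=1/(d_sd_0)$, and choose the degree $d_s$ so that
$$32(1+\chi)\cdot2.92\,Z\Lambda^2N^{30}\,\theta^\circ=1+\mathcal O(1/N).\tag{7}$$
This degree is $N^{\mathcal O(1)}$ and exceeds the number $3q_0\Lambda$ of starter nodes. By changing it by a factor $1+\mathcal O(1/N)$, we ensure that some round $t$ satisfies
$$\Phi_t\big(1+\tfrac1{4N}\big)\le\theta^\circ/\kappa^2\le\Phi_{t-1}\big(1-\tfrac1{4N}\big).\tag{8}$$

Send the other edges of $s$, and all other ground edges, to distinct nodes of a clique whose degrees exceed $81^T/\Phi_T$. By Lemma 2.1(b), no clique node is ever active, and $\theta_t=\Phi_t/C_t$ in every round.

From now on, shift the round labels so that the round in (8) is $t^\circ$. We ignore termination until Step 6.

**Step 2: The first kick.** Let $\eta_t=300N^2\sqrt{d_s\Phi_t}$. By Lemma 2.1(c), $|r_s(y_t)|\le\eta_t$.

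As long as only $s$ has been pushed, $|1-\kappa d_su_s|\le\eta_t$ throughout the round, and $C_t=|r_s(y_t)|+d_s|(y_t)_s|$. A starter node has residual $u_s$. It can therefore be active only if
$$\Phi_t\le(1+3\eta_t)^2\,\theta^\circ/\kappa^2 .$$
Multiplying by $d_s$ and using $d_0\ge N^{20}$ gives $d_s\Phi_t=\mathcal O(N^{-20})$, so $\eta_t=\mathcal O(N^{-8})$. By (8), no starter node is pushed before round $t^\circ$.

In round $t^\circ$, both $d_su_s$ and $C_{t^\circ}$ equal $1/\kappa+\mathcal O(N^{-8})$. Pushes at $s$ preserve this, because the starter returns only $\mathcal O(d_s\theta^\circ)$ residual to $s$. By the margin in (8) and the calculation in Section A.2, the nodes of $V_0'$ and then those of $V_0''$ are pushed once each. Each moves by $(1+\mathcal O(N^{-8}))\theta^\circ/(3\kappa)$, and by at least $\theta_{t^\circ}/3$.

Define $a$ so that their average displacement is $a\beta^{t^\circ/2}/p_0$. Each hub node is adjacent to all of them, so it sees exactly this average. Small differences between starter nodes thus have no effect on the other sites. For $t^\circ\le t\le6n^*$,
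$$a=(1+\mathcal O(c))\Lambda\theta^\circ,\qquad\Phi_t=(1+\mathcal O(c))\theta^\circ,\qquad\vartheta_i(t)=(1+\mathcal O(c))\,\bar\vartheta_i/C_t .\tag{9}$$

**Step 3: The launcher has negligible effect on $C_t$.** Let $W$ consist of $s$, the launcher, and the rail sites of index at most $\ell$. These sites have total mass $\mathcal O(N^9)$, so (7) gives $\operatorname{vol}(W)\theta^\circ=\mathcal O(N^{-20})$.

For any node set $U$ and any $t\ge t^\circ$, Lemma 2.1(c) and Cauchy–Schwarz give
$$\big\|L\big((y_t-y_{t^\circ})\mathbf 1_U\big)\big\|_1\le600N^2\sqrt{\operatorname{vol}(U)\,\theta^\circ}.\tag{10}$$
For $U\subseteq W$, this is $\mathcal O(N^{-8})$, whatever the algorithm does on $U$.

**Step 4: The schedule is followed until time $6\ell$.** We use induction on $t$. The vector $y_t$ is supported on $W$, so $C_t=1/\kappa+\mathcal O(N^{-8})$ by (10). Hence $\theta_t\le\theta_{t^\circ}$, and
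$$3(1-100c)\le\vartheta_0(t)\le3\beta^{t^\circ/2}.$$
The launcher sites other than the starter are consistent by Lemma 3.6. The rail sites are consistent by Lemma 3.5, (4) and (9).

The starter is not pushed again. Indeed, Lemma 2.1(c) keeps $d_su_s$ within $\mathcal O(N^{-8})$ of $1/\kappa$. At time $t^\circ+j$, the starter's residual, in the units of $\psi$, is therefore
$$3-0.8\big(\sigma(j)-\beta^3\sigma(j-6)\big)+\mathcal O(c).$$
This lies in $[-2.6,1.4]$ up to $\mathcal O(c)$, also during the hub's push. Its threshold is $3+\mathcal O(c)$. Lemma 3.3 completes the induction.

**Step 5: The pulse grows.** Let $\ell'=\lfloor\ell/2\rfloor$, and call $\mathsf A_{\ell'}$ and $\mathsf B_{\ell'}$ the *barrier*. We prove by induction, for $6\ell<t\le6n^*$, that the barrier is not pushed and all rail sites beyond it follow the schedule.

Let $n=\lfloor t/6\rfloor$, and let $y'$ be the part of $y_t$ beyond the barrier. Counting residuals on the sites and at the ends of their ground edges gives
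$$\|Ly'\|_1=aZ\sum_{i\text{ beyond the barrier}}\big(\mu_ip_i|\psi_i(t)|+\mathcal O((Mp)_i|Y_i(t)|)\big).$$
By (4), the values $|F|$ of one front sum over the sites to $24/7$ when $6\mid t$, and to $18/7$ otherwise. Each rail carries four fronts, and the masses are close to $7E_n/3$. So when $6\mid t$, Lemma 3.5, (7) and (9) give
$$\|Ly'\|_1=(1+\mathcal O(\omega))\cdot32(1+\chi)\,aZE_n\cdot2.92\Lambda(1+z_n)=(1+\mathcal O(\omega))\,z_n .$$
In other rounds the value is $(3/4+\mathcal O(\omega))z_n$.

The vectors $Ly'$ and $r(y_{t^\circ})$ have disjoint supports, and (10) bounds the rest of $r(y_t)$. Thus $C_t=(1+\mathcal O(\omega))(1+z_n)$ when $6\mid t$, and $C_t$ is at most this quantity otherwise.

By (9), the thresholds at sites within $\mathcal O(H)$ of the pulse lie in $(2.85,2.95)$ when $6\mid t$, and exceed $2.85$ otherwise. All rail kicks occur at multiples of 6. Hence all sites beyond the barrier are consistent.

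It remains to protect the barrier. Let $\|\cdot\|_*$ be the $\ell_1$-seminorm with weight 1 on $s$ and the launcher, weight $2^j$ on rail sites of index $j\le\ell'$, and weight 0 elsewhere. A push before the barrier returns at most two thirds of the weighted residual it removes. As in Lemma 2.1(b), $\|\tilde r\|_*$ does not increase within the round, and
$$\|D\Delta_t\|_*\le\|r(y_t)\|_*,\qquad\|r(u_t)\|_*\le5\|r(y_t)\|_* .$$

At times $6\ell-1$ and $6\ell$, the rails have zero displacement up to index $\ell'+1$. So $\|r(u_t)\|_*=\mathcal O(1)$ at those times. Consequently, until a barrier node is pushed, its residual is at most
$$\mathcal O\big(2^{-\ell'}\,15^{\,t-6\ell}\big)=\mathcal O(2^{-0.38\ell}).$$
On the other hand, $\theta_t\ge N^{-\mathcal O(1)}2^{-\ell/200}$. So no barrier node is active, and Lemma 3.3 completes the induction.

**Step 6: The algorithm does not stop too soon.** We first show that $u^*\ge N^{-\mathcal O(1)}$ on $\mathsf A_{\ell'}$ and $\mathsf A_{\lfloor3\ell/4\rfloor}$.

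Since $Mp>0$ and $M$ has nonpositive off-diagonal entries, $M^{-1}$ is nonnegative. Let $V$ be its column at the starter. By the formula for lifts and the maximum principle, $u^*$ dominates the lift of $(q_0/Z)u_s^*V$. Also $u_s^*\ge1/(\kappa d_s)$ and $V_0\ge1/M_0$.

Across one link, $V_j\ge w_{ij}V_i/M_j$. On a path $0,\dots,n$ whose interior sites are plain and have no other links,
$$V_{j-1}+V_{j+1}=2\cosh(\zeta)V_j,\qquad\zeta=3\log(1/\beta).$$
Since $V_n\ge0$, this gives $V_j\ge V_0\sinh((n-j)\zeta)/\sinh(n\zeta)$. For $j<n=\mathcal O(N)$, the right side is $\Omega(V_0/N)$. Each of the two sites is reached from the starter by two such paths and a bounded number of single links. This proves the lower bound on $u^*$.

In every round $t\le6n^*$, the vector $u_t$ vanishes on at least one of these two sites. By Lemma 2.1(d), the stopping test fails if $\epsilon\le\alpha^{C_0}$ and $C_0$ is large enough. The round limit is not reached either: in the last permitted round $\Phi\le\epsilon^2/3600$, whereas $\Phi_{6n^*}\ge N^{-\mathcal O(1)}$. Increasing $C_0$ also ensures $\epsilon<1/d_s$.

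**Step 7: Counting.** Put $z=z_{n^*}=\exp(\Omega(N))$. By Step 5,
$$R\ge C_{6n^*}\ge z/2\ge\exp(c_0/\sqrt\alpha).$$

In round $6n^*$, all nodes of $\mathsf A_{n^*}$ are pushed. By (7), their volume is $\Omega(z^2/\theta^\circ)$. So $\mathcal T=\Omega(z^2/\theta^\circ)$.

Finally we bound $R$ over the entire run. The site volumes along the rails sum geometrically, so the set $U$ of all non-clique nodes has volume $\mathcal O(z^2/\theta^\circ)$. Every iterate is supported on $U$. Thus (10) gives $C_t=\mathcal O(N^2z)$ for all $t\ge t^\circ$.

Before $t^\circ$, nothing is pushed while $d_s\Phi_t>1$. After that, $\eta_t\le300N^2$ and $C_t=\mathcal O(N^2)$. Hence $R^2=\mathcal O(N^4z^2)$. Since $1/\theta^\circ\ge N^{70}$, we conclude that $\mathcal T\ge R^2$ for large $N$. ∎

### A.7 Proof of Corollary 3.8

At $\epsilon=\alpha^{C_0}$, we have $T=\mathcal O(\alpha^{-1/2}\log(1/\alpha))$. The upper bounds follow from $R\le9^T$ and Eq. (1), and the lower bounds from Theorem 3.7. On the graphs of that theorem,
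$$\mathcal T/R^{2-\gamma}\ge\exp(\gamma c_0/\sqrt\alpha),$$
which exceeds every polynomial in $1/\alpha$ and $1/\epsilon$. ∎

## B Related Work

**Local algorithms and accelerations.** Martínez-Rubio, Wirth and Pokutta [10] accelerate on a growing support. Zhou et al. [11] introduce the locally evolving set process on which AESP is built. More recently, Wei and Yang [9] obtain time $\tilde{\mathcal O}(1/\epsilon^2)$. Cui, Wei and Yang [7] and Zhou [6] obtain $\tilde{\mathcal O}(1/(\sqrt\alpha\,\epsilon))$, and Li et al. [8] obtain $\epsilon^{-1-o(1)}$ with idealized linear solves. Theorem 3.7 is a lower bound for AESP, not for the PPR problem.

**Lower bounds for momentum methods.** Fountoulakis and Martínez-Rubio [5] show that FISTA can activate the center of an $m$-edge star and spend $\Omega(m)$ work, while the work of ISTA is independent of $m$. As noted in [6], for fixed $\alpha$ the regularization parameter there is $\Theta(1/m)$, so that example is compatible with a polynomial local bound. Our example rules out every such bound for AESP.

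**Techniques.** Prescribing a trajectory and then solving for an instance is a familiar idea from performance estimation [12] and from the cycling examples for heavy-ball [13]. Lemma 3.3 combines equitable partitions with the ground-state (Doob) transform. The steps use the method of images, and Step 5 uses the standard exponential-weight bound on propagation speed. Lemma 2.1(c) is a restatement of the Catalyst estimate of [1, 4]. To our knowledge, the two-rail pulse and its launcher are new.
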